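# Disentangling k-Server and Metrical Task Systems with Untrusted Site-Wise Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

The input of an online problem often comes from many sources, only a few of which are hard to forecast. For linear quadratic control, Li, Liu and Yue showed that the competitive ratio can be charged to those few sources, and asked whether the same is true of other online problems. We answer this question for $k$-server, weighted paging and metrical task systems (MTS) on finite metrics of aspect ratio $\Delta$, where each site is a source. Suppose that forecasts for the whole horizon are given in advance and are exact outside an unknown set of $r$ sites, where they are arbitrary. We give a randomized policy whose competitive ratio is independent of the number of servers and the number of sites. For $k$-server on any metric it is $O(\log^2 r\,(\log r+\log\log\Delta))$. For weighted paging it is $O(\log r+\log\log\Delta)$, which is optimal. For MTS it is $O(\log^2 r+\log\log\Delta)$, which is optimal when $\Delta\ge r$. A single unreliable site already forces $\Omega(\log\log\Delta)$. The guarantees hold against oblivious adversaries, up to an additive constant that does not depend on the horizon or the input, and they degrade linearly with the errors at the other sites.

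## 1 Introduction

We study online decisions when the input is produced by many sources and each source comes with its own forecast. A fleet may serve many scheduled customers and a few walk-in stands. A cache may serve many periodic jobs and a few erratic ones. Most guarantees for algorithms with predictions depend on the total error, so one source that is always wrong can reduce them to the worst-case ratio.

Li, Liu and Yue [1] avoid this in linear quadratic control by learning a confidence for each latent component. Up to lower-order terms and factors depending on the system and the prediction window, their ratio has the form

$$1+O(\mathcal E),\qquad \mathcal E=\sum_i\frac{\varepsilon(i)}{J^\star+\varepsilon(i)}.\tag{1}$$

Here $\varepsilon(i)$ is the error on source $i$ and $J^\star$ is the optimal cost. A bad source thus has a bounded price, however wrong its forecast is. They ask whether such bounds can be obtained, or ruled out, for other online problems.

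Their analysis uses superposition: the optimal response to a sum of disturbances is the sum of the responses. The $k$-server problem has no such property. A server sent to an unexpected request is missing from the predicted ones, and the best repair may reroute the whole fleet.

**Contributions.** We show that the difficulty is nevertheless governed by the unreliable sources. Write $\lg z=1+\log_2 z$ and $L=\min\{n,\lg\Delta\}$, where $n$ is the number of sites. Given full-horizon forecasts and any $\delta>0$, our randomized policy FOLD satisfies

$$\mathbb E\,J(\text{FOLD})\le(1+\delta)\min_{U}\ \Gamma(|U|)\Big(J^\star+\sum_{x\notin U}\varepsilon(x)\Big)+c.\tag{2}$$

The minimum is over all sets of sites, and $c$ is independent of the horizon, the forecasts and the input. The errors inside $U$ do not appear. We have $\Gamma(0)=1$, and the table gives $\Gamma(r)$ for $r\ge1$.

| Problem | Upper bound $\Gamma(r)$ | Worst-case lower bound |
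|---|---|---|
| $k$-server, any metric | $O(\lg^2r\,(\lg r+\lg L))$ | $\Omega(\lg^2r+\lg\lg\Delta)$ if $\Delta\ge r$ |
| $k$-server, planar metrics (using [13]) | $O(\lg^2r+\lg^2L)$ | $\Omega(\lg^2r+\lg\lg\Delta)$ if $\Delta\ge r$ |
| Weighted paging | $O(\lg r+\lg L)$ | $\Omega(\lg r+\lg\lg\Delta)$ |
| MTS, any metric | $O(\lg^2r+\lg L)$ | $\Omega(\lg^2r+\lg\lg\Delta)$ if $\Delta\ge r$ |

Without predictions, the optimal ratios are $\Theta(\log^2k)$ for $k$-server [11, 13], $\Theta(\log k)$ for weighted paging [14, 15] and $\Theta(\log^2n)$ for MTS [9, 11]. When $\Delta$ is polynomial and $r$ is polylogarithmic in $k$ or $n$, our ratios are exponentially smaller.

The proof has three main ingredients. First, a $k$-server instance with $r$ unreliable sites reduces to moving only $r$ tokens, at a constant loss. Second, any region with known costs behaves like a single site with a fluctuating capacity, up to constant factors and an entry fee equal to its diameter. Together these compress the predictable part of the instance into $O(r^2L)$ points. Third, for MTS we make the effects of $r$ and $\Delta$ add, by running mirror descent with a reduced learning rate on the compressed regions.

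**Related Work.** The closest work is [1], together with weighted paging with predictions [4, 5] and the parking permit problem [16]. Appendix A discusses these and credits the techniques that we borrow.

## 2 Problem Formulation

*Notational conventions.* The metric space $(X,d)$ has $n\ge2$ sites, minimum distance $1$ and diameter $\Delta$. For a vector $a$ on $X$, let $|a|$ be the sum of its entries. If $|a|=0$, let $\|a\|$ be the optimal cost of transporting its positive part to its negative part. The unit vector at $x$ is $e_x$. The letter $c$ denotes constants that may depend on $(X,d)$, $k$ and $\delta$, but on nothing else. All $O(\cdot)$ and $\Omega(\cdot)$ notation hides absolute constants.

### 2.1 Online Problems with Site-Wise Sources

In each round $t=1,\dots,T$, every site $x$ emits a value $s_t(x)$. The policy sees $s_t$ and then acts.

In **$k$-server**, $s_t(x)\in\{0,1\}$ indicates a request at $x$. The requests of a round are served one at a time, in a fixed order of the sites, by moving one of $k<n$ servers to each. The cost is the distance travelled. **Weighted paging** is the case of a weighted star, $d(x,x')=w_x+w_{x'}$. A metric is **planar** if it is the shortest-path metric on a subset of the vertices of a weighted planar graph.

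In **MTS**, $s_t(x)\in[0,\infty)$ is a cost. The policy chooses a site $x_t$ and pays $d(x_{t-1},x_t)+s_t(x_t)$.

Before the first round, the policy receives a forecast $(\tilde s_t(x))_{t\le T}$ for every site, as in [2]. The input and the forecasts are chosen by an oblivious adversary.

### 2.2 Performance Benchmark

Let $J(\pi)$ be the cost of a policy $\pi$ and $J^\star$ the offline optimum. The error of site $x$ is

$$\varepsilon(x)=\sum_t|s_t(x)-\tilde s_t(x)|\quad\text{(MTS)},\qquad \varepsilon(x)=2\Delta\sum_t|s_t(x)-\tilde s_t(x)|\quad(k\text{-server}).$$

**Definition 2.1.** For $U\subseteq X$, a policy is *$(U,\Gamma)$-competitive* if $\mathbb E J(\pi)\le\Gamma J^\star+c$ whenever $\varepsilon(x)=0$ for all $x\notin U$. The policy may know $U$. Sites outside $U$ are called *reliable*.

**Definition 2.2.** For a function $\Gamma(\cdot)\ge1$, a policy is *site-wise $\Gamma$-competitive* if, for all inputs, all forecasts and all $U\subseteq X$,

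$$\mathbb E J(\pi)\le\Gamma(|U|)\Big(J^\star+\sum_{x\notin U}\varepsilon(x)\Big)+c.$$

Thus $\Gamma(0)$ is the consistency and $\Gamma(n)$ is the robustness.

## 3 The Folding Policy

### 3.1 Warm-Up: A Known Unreliable Set ($U$-FOLD)

Consider a set $Z$ of sites with diameter at most $\lambda$. Keeping $i$ tokens at $x\in Z$ in round $t$ has a known cost $c_t(x,i)$. Assume that $c_t(x,0)=0$ and that $c_t(x,\cdot)$ is convex and nondecreasing, with increments at most $\lambda$.

A *schedule* keeps $y_t\le h$ tokens in $Z$ in round $t$, with $y_0=0$. Tokens may enter and leave $Z$ at any site. The *internal cost* $I$ of the schedule is its holding cost plus the distance moved within $Z$. Put $\mathrm{up}(y)=\sum_t(y_t-y_{t-1})^+$.

**Lemma 1 (Folding).** *From the costs one can compute $b_1,\dots,b_T\in\{0,\dots,h\}$ such that $\bar C(y)=\lambda\sum_t(y_t-b_t)^+$ has the following properties.*

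*(a) Every schedule with $E$ entries satisfies $\bar C(y)\le I/4+5\lambda E/2$.*

*(b) If the numbers $y_t$ are revealed online, an online rule produces a schedule with $\mathrm{up}(y)$ entries and $I\le20\,\bar C(y)+26\lambda\,\mathrm{up}(y)$.*

The constants do not depend on $h$, on $|Z|$ or on the geometry of $Z$. So $Z$ can be replaced by one site of capacity $b_t$.

The policy $U$-FOLD groups the reliable sites into $O(|U|L)$ regions and replaces each region in this way. It runs a prediction-free algorithm on the resulting small instance, the *kernel*, and implements its decisions by Lemma 1(b). Appendices C and D give the details. For $U=\emptyset$ it follows an optimal solution for the forecast, and is $(\emptyset,1)$-competitive.

### 3.2 Learning the Unreliable Set (FOLD)

Let $\Lambda=k\Delta$ for $k$-server and $\Lambda=\Delta$ for MTS. This bounds the distance between any two configurations.

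**Algorithm 1 (FOLD).**

1. For each $U\subseteq X$, simulate $U$-FOLD on the hybrid input that equals $s$ on $U$ and $\tilde s$ elsewhere. For $k$-server, serve each request missing from the hybrid input by a round trip.
2. Let $J_t(U)$ be the true cost of this policy through round $t$. Let $\mu_t(U)$ be proportional to $n^{-|U|}e^{-\delta J_t(U)/\Lambda}$.
3. In round $t$, draw $U_t\sim\mu_t$, maximally coupled with $U_{t-1}$. Move to the previous configuration of policy $U_t$ and copy its moves in this round.

**Lemma 2.** *If $U$-FOLD is $(U,\Gamma(|U|))$-competitive for every $U$, then FOLD is site-wise $(1+\delta)\Gamma$-competitive.*

## 4 Main Results

### 4.1 A Fundamental Gap

Even one unreliable site has a price that grows with the metric.

**Theorem 4.1.** *For every $r\ge1$ and $\Delta\ge1$, each bound below holds for some metric of aspect ratio at most $\Delta$, some $k$, and some $U$ with $|U|\le r$. It applies to every randomized $(U,\Gamma)$-competitive policy.*

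*(a) $\Gamma=\Omega(\lg\lg\Delta)$ for weighted paging and for MTS, on a weighted star with $|U|=1$.*

*(b) $\Gamma=\Omega(\lg r)$ for weighted paging.*

*(c) If $\Delta\ge r$, then $\Gamma=\Omega(\lg^2r)$ for $k$-server and for MTS, on a planar metric.*

Parts (b) and (c) are known prediction-free bounds [15, 11], applied with $U=X$. In part (a) we have $\mathcal E<1$, so the constant in a bound of the form (1) must be $\Omega(\lg\lg\Delta)$.

### 4.2 k-Server

**Theorem 4.2.** *In the model of Section 2, for every $k$ and $\delta>0$, FOLD is site-wise $(1+\delta)\Gamma$-competitive, where $\Gamma(0)=1$ and, for $r\ge1$:*

*(a) $\Gamma(r)=O(\lg^2r\,(\lg r+\lg L))$ on every finite metric;*

*(b) $\Gamma(r)=O(\lg^2r+\lg^2L)$ on finite planar metrics;*

*(c) $\Gamma(r)=O(\lg r+\lg L)$ for weighted paging.*

Part (b) uses the $O(\log^2k)$-competitive algorithm of the recent preprint [13]. No other result here depends on that preprint. By Theorem 4.1, as functions of $r$ and $\Delta$, bound (a) is optimal for constant $r$, bound (b) is optimal for $r\le\Delta\le2^{\mathrm{poly}(r)}$, and bound (c) is always optimal.

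### 4.3 Metrical Task Systems

**Theorem 4.3.** *In the model of Section 2, on every finite metric and for every $\delta>0$, FOLD is site-wise $(1+\delta)\Gamma$-competitive for MTS, where $\Gamma(0)=1$ and $\Gamma(r)=O(\lg^2r+\lg L)$ for $r\ge1$.*

Hence, for $\Delta\ge r$, the optimal worst-case ratio with $r$ unreliable sites is $\Theta(\lg^2r+\lg\lg\Delta)$. Since $L\le n$, the robustness $\Gamma(n)=O(\lg^2n)$ is also optimal.

Both theorems yield a counterpart of (1). We take the functions $\Gamma$ to be nondecreasing.

**Corollary 4.4.** *Suppose $J^\star>0$, and let $\mathcal E=\sum_x\varepsilon(x)/(J^\star+\varepsilon(x))$. In each setting above,*

$$\mathbb E J(\text{FOLD})\le(1+\delta)\,\Gamma(\lfloor2\mathcal E\rfloor)\,(1+2\mathcal E)\,J^\star+c.$$

*Proof.* Take $U=\{x:\varepsilon(x)>J^\star\}$. Then $|U|\le2\mathcal E$ and $\sum_{x\notin U}\varepsilon(x)\le2\mathcal EJ^\star$. ∎

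For $\mathcal E<1/2$ the ratio is $(1+\delta)(1+2\mathcal E)$, as in (1).

## 5 Concluding Remarks

Component-wise guarantees do not require linear dynamics. For $k$-server, weighted paging and MTS, the competitive ratio is polylogarithmic in the number of unreliable sites. The rest of the instance contributes only through $\log\log\Delta$, and this term cannot be removed.

**Limitations and Future Directions.** For $k$-server on general metrics, our upper and lower bounds differ by a factor of at most $O(\lg^2r)$ when $\Delta\ge r$. Our forecasts cover the whole horizon, whereas those of [1] arrive in a rolling window. Each source acts on one site, so a latent variable that affects many sites counts as many sources. Finally, FOLD enumerates all subsets of sites, and we make no claim about its running time.

## A Related Work

**Online Decision-Making with Predictions.** Earlier work on MTS and $k$-server uses predicted actions [3] or predicted request sequences [6], with guarantees that depend on an aggregate error. For weighted paging, [4] studies next-request predictions and stronger variants. With accurate next-request predictions for all pages and $\ell$ weight classes, [5] obtains the tight ratio $\Theta(\log\ell)$. Separating a predictable part of the input from an adversarial part appears in semi-online matching [8] and in network design with outliers [7]. We know of no earlier bound for $k$-server or MTS in terms of the number of unreliable sites.

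**Techniques.** The exchange inequality (3) is standard in discrete convex analysis [24]. Describing a region by increments of its optimal cost is due to [17]; see also [18]. Lemma 1 adds an online implementation through the cost-to-go, and the reduction of those increments to a single capacity. Lemma 3 is the embedding of [19] with centers restricted to terminals, as in [20]. Lemma 4 adapts the depth reduction of [18], and our planar partition follows [21]. Lemma 5 modifies the algorithm and analysis of Coester and Lee [10]. Lemma 2 is a version of the combination of Blum and Burch [23]. Theorem 4.1(a) embeds Meyerson's parking permit problem [16] and follows the idea of his lower bound.

## B Useful Lemmas

We repeatedly *split* a round into $N$ identical rounds, each carrying $1/N$ of its costs. This does not increase the optimum. A policy for the split instance gives a policy for the original one: simulate the $N$ rounds and move to the visited configuration with the least holding cost. By the triangle inequality, the total cost does not increase.

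### B.1 Proof of Lemma 1

For $a\in\mathbb Z_{\ge0}^Z$, let $V_t(a)$ be the least cost of serving rounds $t+1,\dots,T$ from $a$, keeping $|a|$ tokens in $Z$. Put

$$v_t(i)=\min_{|a|=i}V_t(a),\qquad m_t(i)=v_t(i)-v_t(i-1).$$

Relocating one token changes $V_t$ by at most $\lambda$.

**Step 1: Marginal costs.** If $|a|>|a'|$, then some $x$ with $a(x)>a'(x)$ satisfies

$$V_t(a-e_x)+V_t(a'+e_x)\le V_t(a)+V_t(a').\tag{3}$$

To see this, view optimal solutions for $a$ and $a'$ as integer flows $F,F'$ in the time-expanded network, with convex arc costs and a common sink. A conformal decomposition of $F-F'$ contains a path $P$ from such an $x$ to the sink. Both $F-P$ and $F'+P$ are feasible. On each arc of $P$, the larger flow decreases by one and the smaller increases by one. Convexity gives (3).

Applying (3) to minimizers of sizes $i+1$ and $i-1$ shows that $m_t(i)$ is nondecreasing in $i$. Also $m_t(1)\ge0$. Moreover, for every $x$ and every $a$ with $|a|=i-1$,

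$$|V_t(a+e_x)-V_t(a)-m_t(i)|\le\lambda.\tag{4}$$

Indeed, (3) for $a+e_x$ and a minimizer of size $i-1$ gives $V_t(a)-\lambda+v_t(i)\le V_t(a+e_x)+v_t(i-1)$. For a minimizer of size $i$ and $a$, it gives $v_t(i-1)+V_t(a+e_x)-\lambda\le v_t(i)+V_t(a)$.

**Step 2: A separable cost.** Define

$$g_i(s,t)=\frac{m_s(i)-m_t(i)}{\lambda},\qquad H(y)=\lambda\sum_t\sum_{i\le y_t}g_i(t-1,t),$$

and let $\Psi_t(a)=V_t(a)-v_t(|a|)$. By (4), adding or removing a token changes $\Psi_t$ by at most $\lambda$. Also $\Psi_0(0)=0$ and $\Psi_T\equiv0$.

Suppose a schedule has configuration $a'_t$ after the exits and entries of round $t$, and then serves the round from $a_t$. Its internal cost in this round is at least

$$V_{t-1}(a'_t)-V_t(a_t)=\Psi_{t-1}(a_t')-\Psi_t(a_t)+\lambda\sum_{i\le y_t}g_i(t-1,t).$$

Equality holds if it follows the optimal continuation from $a'_t$. There are no more exits than entries, so summing over rounds gives

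$$I\ge H(y)-2\lambda E.\tag{5}$$

Our online rule adds or removes $|y_t-y_{t-1}|$ tokens arbitrarily and then follows the optimal continuation. It satisfies

$$I\le H(y)+2\lambda\,\mathrm{up}(y).\tag{6}$$

**Step 3: Approximate monotonicity.** Fix $s<t$. Let $W(a)$ be the least cost of serving rounds $s+1,\dots,t$ from a free starting configuration and then moving to $a$. This is a cost-to-go function for the reversed rounds, so Step 1 applies to it. Let $m^W(i)$ be its marginal costs, which are nonnegative and nondecreasing in $i$.

We have $v_s(i)=\min_{|a|=i}(W+V_t)(a)$. Applying (4) to both summands gives

$$|m_s(i)-m_t(i)-m^W(i)|\le2\lambda.$$

If $t=s+1$, then $m^W(i)\le\lambda$. Hence $g_i$ is additive over adjacent intervals and satisfies

$$g_i(s,t)\ge-2,\qquad g_i(s,t)\le g_{i'}(s,t)+4\quad(i\le i'),\qquad g_i(t-1,t)\le3.\tag{7}$$

**Step 4: Nested breakpoints.** We build sets of times $\emptyset=B_0\subseteq B_1\subseteq\dots\subseteq B_h$. Each set cuts $(0,T]$ into pieces.

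Start $B_i$ as a copy of $B_{i-1}$. While some piece $(p,q]$ has $g_i(p,q)>20$, add the first $p'>p$ with $g_i(p,p')\ge8$. By (7), $g_i(p,p')<11$, so both new pieces have $g_i\ge8$.

At the end, every piece of $B_i$ has $g_i\le20$. If $B_i\ne\emptyset$, every piece was created at some stage $j\le i$ with $g_j\ge8$, so it has $g_i\ge4$.

An interval $(s,t]$ containing $N$ points of $B_i$ contains at least $N-1$ whole pieces, and is covered by at most $N+1$ pieces. Applying $g_i\ge-2$ to the two leftover parts gives

$$4N-8\le g_i(s,t)\le20N+24.$$

Set $b_t=\#\{1\le i\le h:t\notin B_i\}$. The sets are nested, so $\#\{1\le i\le y:t\in B_i\}=(y-b_t)^+$. Now sum the last display over all $i$ and all maximal intervals on which $y_t\ge i$. There are $\mathrm{up}(y)$ such intervals in total, so

$$4\bar C(y)-8\lambda\,\mathrm{up}(y)\le H(y)\le20\bar C(y)+24\lambda\,\mathrm{up}(y).$$

Since $\mathrm{up}(y)\le E$, inequalities (5) and (6) give (a) and (b). ∎

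### B.2 Proof of Lemma 2

Fix $U$. Split the error outside $U$ into $\varepsilon^+$, from entries with $\tilde s>s$, and $\varepsilon^-$, from entries with $\tilde s<s$. The hybrid input has optimum at most $J^\star+\varepsilon^+$. The true cost of policy $U$ exceeds its hybrid cost by at most $\varepsilon^-$. Therefore

$$\mathbb E J_T(U)\le\Gamma(|U|)(J^\star+\varepsilon^++\varepsilon^-)+c.$$

Condition on all the simulated policies. Put $\eta=\delta/\Lambda$, $\ell_t=J_t-J_{t-1}$ and $Q_t=\sum_Un^{-|U|}e^{-\eta J_t(U)}$. Then $Q_0\le e$.

Jensen's inequality gives $\eta\,\mathbb E_{\mu_t}\ell_t\le\ln\mathbb E_{\mu_t}e^{\eta\ell_t}=\ln(Q_{t-1}/Q_t)$. Since $\mu_t\ge\mu_{t-1}e^{-\eta\ell_t}$, the switching probability is at most $1-Q_t/Q_{t-1}\le\ln(Q_{t-1}/Q_t)$. So for every $U$, the expected cost is at most

$$\Big(\frac1\eta+\Lambda\Big)\ln\frac{Q_0}{Q_T}\le(1+\delta)\Big(J_T(U)+\frac\Lambda\delta\,(1+|U|\ln n)\Big).$$

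Taking expectations proves the lemma. ∎

### B.3 A Hierarchy Centered at the Unreliable Sites

From now on, $r=|U|\ge1$, $\tau=32$ and $j_{\max}=\lceil\log_\tau2\Delta\rceil$.

Draw $\xi$ uniformly from $[0,1)$, and independently draw a uniformly random order of $U$. Put $R_j=\tau^{j-1+\xi}$. Let $\mathrm{ctr}_j(x)$ be the first site of $U$ within distance $R_j$ of $x$, or $\bot$ if there is none.

The root *cluster* is $X$, at level $j_{\max}$. Partition each cluster $C$ of level $j\ge1$ according to $\mathrm{ctr}_{j-1}$. The classes that meet $U$ become its child clusters, at level $j-1$. The union of the remaining classes, if nonempty, becomes one leaf child of $C$, called a *cell*.

A cluster of level $j$ has diameter at most $2\tau^j$. Each level has at most $r$ clusters, and the clusters of level $0$ are the singletons of $U$. So there are at most $\min\{n,rj_{\max}\}$ cells.

For distinct leaves whose lowest common ancestor has level $j$, put $d_{\mathcal T}=2\tau^j$. This is a $\tau$-HST (hierarchically separated tree) metric. It dominates $d$ between sites in different leaves.

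**Lemma 3.** *For all $x,x'\in X$, the leaves containing them satisfy $\mathbb E\,d_{\mathcal T}\le O(\lg r)\,d(x,x')$.*

*Proof.* If the lowest common ancestor has level $j+1$, then $\mathrm{ctr}_j(x)\ne\mathrm{ctr}_j(x')$ and $d_{\mathcal T}\le2\tau^2R_j$.

For $u_i\in U$, let $a_i\le a_i'$ be its two distances to $x$ and $x'$. Number the sites so that $a_1\le\dots\le a_r$. If the centers differ at level $j$, then the first site $u_i$ in the random order with $a_i\le R_j$ also has $R_j<a_i'$. Given $\xi$, the site $u_i$ is that first site with probability at most $1/i$. Finally,

$$\mathbb E\sum_{j\in\mathbb Z}R_j\mathbf 1[a_i\le R_j<a'_i]=\frac{a_i'-a_i}{\ln\tau}\le\frac{d(x,x')}{\ln\tau}.$$

Summing over $i$ proves the claim. ∎

**Lemma 4.** *Take the tree of clusters, with any number of extra leaves attached to clusters of positive level. There is an edge-weighted tree on the same leaves with these properties:*

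- *Its depth is at most $\lg r$, and every internal node has a site of $U$ below it.*
- *Edge lengths decrease by a factor of at least $\tau$ along every root-to-leaf path.*
- *Its path metric $d_w$ satisfies $d_{\mathcal T}\le d_w\le4d_{\mathcal T}$.*
- *An extra leaf attached at level $j$ has an edge of length $2\tau^j$.*

*Proof.* Give length $2\tau^j$ to each edge from a level-$j$ cluster to a child. Contract the edge from $C$ to a non-leaf child $C'$ whenever $|C'\cap U|>|C\cap U|/2$.

Each remaining internal non-root node has at most half as many sites of $U$ as its parent. This bounds the depth. At least one of the two top edges on any leaf-to-leaf path survives, which gives $d_w\ge d_{\mathcal T}$. A geometric sum gives $d_w\le4d_{\mathcal T}$. The other properties are immediate. ∎

## C Proof of Theorem 4.2

By Lemma 2, we may assume that $U$ is known and that the forecasts are exact outside it.

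A *folding* consists of a partition of $X$ into the singletons of $U$ and some cells, a number $\lambda_Z>0$ for each cell $Z$, and a metric $d'$ on the parts. We require:

- $\operatorname{diam}Z\le\lambda_Z$, and $d'(Z,P)\ge\lambda_Z/2$ for every part $P\ne Z$;
- $d'(P,P')\ge d(x,x')$ whenever $x\in P$, $x'\in P'$ and $P\ne P'$.

A random folding has *stretch* $\alpha\ge1$ if the expected $d'$-distance between the parts of any $x,x'$ is at most $\alpha\,d(x,x')$. The *kernel* of a folding is the metric obtained from $d'$ by replacing each cell $Z$ with $r+1$ copies at mutual distance $\lambda_Z$.

**Proposition C.1.** *Suppose a random folding with finitely many outcomes has stretch $\alpha$. Suppose each of its kernels admits a $\gamma$-competitive server algorithm for every number of servers. Then $k$-server on $X$ has a $(U,O(\alpha\gamma))$-competitive policy.*

If $U=X$, run the kernel algorithm directly. Otherwise, Steps 1–3 prove the proposition. Divide each round into $n$ slots, one per site. The index $t$ now counts slots, and $s_t$ contains at most one request.

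**Step 1: From $k$ servers to $r$ holes.** Fix a configuration $f_0$ outside $U$. Compute a cheapest schedule $(f_t)$ that stays outside $U$ and serves the reliable requests. Servers may share a site. Shortcutting an optimal solution shows that $f$ costs at most $J^\star+k\Delta$. Define

$$\mathrm{cap}_t=f_t+\mathbf 1_U-s_t\ge0.$$

These capacities are known in advance outside $U$. On $U$ they equal $1-s_t$.

A *hole schedule* is a sequence $z_t\in\mathbb Z_{\ge0}^X$ with $|z_t|=r$ and $z_0=\mathbf 1_U$ that respects the capacities on $U$. It pays for its movement. It also pays the penalty $2\Delta(z_t(x)-\mathrm{cap}_t(x))^+$ at each reliable site $x$.

*An online hole schedule yields an online server schedule.* The vector $f_t+\mathbf 1_U-z_t$ has total mass $k$. It falls short of $s_t$ by $\phi_t=\sum_x(z_t(x)-\mathrm{cap}_t(x))^+$ units in total. Moving $\phi_t$ units from sites where it exceeds $s_t$ gives a nonnegative configuration that serves the request, within distance $\Delta\phi_t$. Following these configurations costs at most

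$$\mathrm{cost}(f)+\sum_t\big(\|z_t-z_{t-1}\|+2\Delta\phi_t\big)+k\Delta.\tag{8}$$

*Some hole schedule has no penalty and movement $M\le2J^\star+2k\Delta$.* Let $p_t$ be an optimal server configuration serving slot $t$. The signed vector $z_t^*=f_t+\mathbf 1_U-p_t$ satisfies $z^*_t\le\mathrm{cap}_t$.

Maintain $z\ge0$ lazily. Suppose $z(x)>\mathrm{cap}_t(x)$. Then $z(x)\ge1$ and $z(x)>z_t^*(x)$. So an optimal transport from $z$ to $z^*_t$ ships a unit from $x$ to some $x'$ with $z(x')<z^*_t(x')$. Make this move. It respects the capacity at $x'$ and lowers $\|z-z_t^*\|$ by $d(x,x')$. Repeat until all capacities hold. The total movement is

$$M\le\|z_0-z_0^*\|+\sum_t\|z_t^*-z^*_{t-1}\|\le2J^\star+2k\Delta.$$

This hole schedule does not depend on the folding.

**Step 2: The kernel instance.** Split the slots until every penalty increment is at most $\min_Z\lambda_Z$. A request in $U$ is repeated in each new slot. Apply Lemma 1 with $h=r$ to each cell, obtaining $b^Z_t$ and $\bar C_Z$.

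If the kernel has $N$ points, use $N-r$ servers, initially on all the copies. We may assume that servers occupy distinct points. The $r$ uncovered points are the holes.

In slot $t$, for each cell with $b^Z_t<r$, request its copies $b_t^Z+1,\dots,r+1$. Then request the site of $U$ that is requested in this slot, if any.

To bound the optimum of this instance, follow the penalty-free schedule of Step 1. When it has $y_t$ holes in $Z$, place holes on copies $1,\dots,y_t$. Let $M'$ be the $d'$-length of that schedule's moves between parts. Changing the counts costs at most $M'$.

When a copy with a hole is requested, move the hole to a covered copy of the same cell, and move it back after the request. A covered copy exists because there are $r+1$ copies. These detours cost $2\sum_Z\bar C_Z$.

Let $E_Z$ count the entries into $Z$. Then $\sum_Z\lambda_ZE_Z\le2M'$, and the internal costs sum to at most $M$. By Lemma 1(a), the kernel optimum is at most

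$$11M'+M/2,\qquad\text{where }\ \mathbb EM'\le\alpha M.\tag{9}$$

**Step 3: Unfolding.** Run the kernel algorithm, and let $A$ be its cost. Its requests do not depend on its own random choices. Let $y^Z_t$ be its number of holes in $Z$ at the end of slot $t$. At that moment its holes respect the capacities on $U$.

At least $(y_t^Z-b^Z_t)^+$ of the holes in $Z$ lie on copies that were requested during the slot. A server left each such copy during the slot, and paid at least $\lambda_Z/2$. Likewise, each unit increase of $y^Z$ requires a server to leave a copy of $Z$. Hence

$$\sum_Z\bar C_Z(y^Z)\le2A,\qquad\sum_Z\lambda_Z\,\mathrm{up}(y^Z)\le2A.$$

Move the real holes between parts along an optimal $d'$-transport of the counts. This costs at most $A$. Inside each cell use Lemma 1(b). The resulting hole schedule costs at most $A+40A+52A=93A$.

By (8) and (9), the expected server cost is $O(\alpha\gamma)J^\star+c$. This proves Proposition C.1. ∎

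**Step 4: Three foldings.** Each folding below has $O(rL)$ cells. Its kernel therefore has $N=O(r^2L)$ points, and $\lg N=O(\lg r+\lg L)$.

*(a) General metrics.* Use the leaves of Section B.3 with $d'=d_{\mathcal T}$, and put $\lambda_Z=2\tau^j$ for a cell attached at level $j$. By Lemma 3, $\alpha=O(\lg r)$. The kernel is a $\tau$-HST in which the copies of a cell are sibling leaves. We use two known facts:

- On a weighted tree of depth $D$, there is an $O(D\lg k)$-competitive fractional $k$-server algorithm [12, Section 3.4].
- On a $\tau$-HST with $\tau>5$, a fractional algorithm can be rounded online to a randomized one at a constant loss ([18, Section 5.2], restated in [12, Lemma 3.2]).

Run the fractional algorithm on the tree of Lemma 4, and round it on the HST. This gives $\gamma=O(\lg r\,\lg N)$.

*(b) Planar metrics.* For each $R>0$, a planar metric has a random partition into sets of diameter at most $R$ that separates $x,x'$ with probability $O(d(x,x')/R)$ [22]. Draw one for each $R=2^j$, and independently draw $\xi$ uniformly from $[0,1)$.

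For $x\notin U$, let $\rho(x)=d(x,U)$ and $j(x)=\lceil\log_2\rho(x)+\xi\rceil$. Then $\rho(x)\le2^{j(x)}<4\rho(x)$. The *anchor* of $x$ is the site of $U$ closest to the set containing $x$ in the partition at scale $2^{j(x)}$, with ties broken in a fixed order. It lies within distance $2^{j(x)+1}$ of $x$.

A cell consists of all sites with the same anchor and the same $j$. Give it height $2^{j+1}$ and $\lambda_Z=2^{j+2}$. A site of $U$ is its own anchor and has height $0$. For distinct parts, let $d'$ be the distance between their anchors plus their two heights. This is a folding, and

$$d'\le d(x,x')+16\rho(x)+16\rho(x').$$

Let $\rho=\min\{\rho(x),\rho(x')\}$. If $d(x,x')\ge\rho$, then $d'\le65\,d(x,x')$. Otherwise $d'\le49\rho$. In that case the levels differ with probability at most $2d(x,x')/\rho$. Given equal levels, the two sites are separated with probability $O(d(x,x')/\rho)$. Thus $\alpha=O(1)$.

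By [13], every metric admits an $O(\lg^2k)$-competitive randomized $k$-server algorithm. So $\gamma=O(\lg^2N)$.

*(c) Weighted stars.* Round the weights up to powers of two. A cell consists of all reliable sites with the same rounded weight $\bar w$, and has $\lambda_Z=2\bar w$. Let $d'$ be the sum of the rounded weights, so $\alpha=2$. All but at most one of the original weights lie in $[1/2,\Delta]$, so there are $O(L)$ cells. The kernel is a weighted star, and [14] gives $\gamma=O(\lg N)$. ∎

## D Proof of Theorem 4.3

Applying Lemma 3 to a kernel and then running a standard algorithm would multiply $\lg L$ by $\lg r$. We avoid this with overlapping regions and the following lemma.

**Lemma 5.** *Consider a tree as in Lemma 4, with $r$ leaves in $U$ and at most $m\ge1$ extra leaves. Let $w_v$ be the length of the edge above $v$. There is a randomized MTS algorithm on its leaves with the following guarantee. For all costs $c_t$ and every leaf sequence $(o_t)$, its expected cost is at most*

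$$O(\lg r)\sum_t\big(c_t(o_t)+d_w(o_{t-1},o_t)\big)+O(\lg m)\sum_{t:\ o_t\ne o_{t-1},\ o_t\text{ extra}}w_{o_t}+c.$$

Steps 1–3 prove this lemma, and Step 4 applies it.

**Step 1: The algorithm.** Let $n_v$ be the number of sites of $U$ below $v$. For a child $v$ of $u$, define

$$(\theta_v,\eta_v)=\begin{cases}\big(n_v/(2n_u),\ 4+\ln(2n_u/n_v)\big)&\text{if }n_v\ge1,\\ \big(1/(2m^2),\ 4+\ln r\big)&\text{if }v\text{ is extra}.\end{cases}$$

Put $\sigma_v=\theta_v/\eta_v$ and $\kappa_v=\ln(1+1/\sigma_v)/\eta_v$.

Since $\ln(2\eta_v)\le\eta_v$, we have $\kappa_v\le2$ when $n_v\ge1$, and $\kappa_v\le1+\ln(2m^2)/(4+\ln r)$ for extra leaves. Sums over the children of a node therefore satisfy $\sum_v\theta_v\le1$ and $\sum_v\theta_v\kappa_v\le2$. Along any root-to-leaf path, the ratios $n_u/n_v$ telescope, so $\sum_v\eta_v\le H$ for some $H=O(\lg r)$.

Each internal node $u$ maintains a distribution $(q_v)$ on its children. Let $x_v$ be the product of these probabilities along the path from the root to $v$. The algorithm keeps its leaf distributed according to $x$, using optimal couplings. Its expected movement in a round is $\sum_vw_v|x'_v-x_v|$, where primes denote values after the update.

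Split rounds so that $\|c_t\|_\infty\max_v(\eta_v/w_v)\le\ln2$. Put $\hat c_\ell=c_t(\ell)$ at the leaves, and update from the bottom up:

$$q_v'=\Big[(q_v+\sigma_v)\,e^{\eta_v(\beta_u-\hat c_v)/w_v}-\sigma_v\Big]^+,\qquad\hat c_u=\sum_vq'_v\hat c_v.$$

Here $\beta_u\ge0$ is chosen, by continuity, so that $\sum_vq_v'=1$. The expected service cost in the round is $S_t=\hat c_{\rm root}$.

Define $\gamma_v$ by

$$\frac{w_v}{\eta_v}\ln\frac{q'_v+\sigma_v}{q_v+\sigma_v}=\beta_u-\gamma_v.$$

Then $\gamma_v\le\hat c_v$, with equality if $q_v'>0$. If $q_v'=0$, then $\gamma_v\ge\beta_u\ge0$. Consequently

$$0\le\gamma_v\le\hat c_v,\qquad\sum_vq'_v\gamma_v=\hat c_u,\qquad q_v+\sigma_v\le2(q_v'+\sigma_v).\tag{10}$$

The inequalities $b\ln(a/b)\le a-b\le a\ln(a/b)$ give

$$(q_v+\sigma_v)(\beta_u-\gamma_v)\le\frac{w_v}{\eta_v}(q_v'-q_v)\le(q_v'+\sigma_v)(\beta_u-\gamma_v).\tag{11}$$

**Step 2: Service cost.** Let

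$$\psi_v(z,q)=(z+\sigma_v)\ln\frac{z+\sigma_v}{q+\sigma_v}+q-z\ge0.$$

Then $\psi_v(0,q)\le q$ and $\psi_v(1,q)\le2\eta_v\kappa_v$. For a leaf $o$, let $z_v$ indicate the path from the root to $o$, and define

$$\Phi=\sum_{u\text{ on the path}}\ \sum_{v\text{ child of }u}\frac{w_v}{\eta_v}\psi_v(z_v,q_v).$$

By (11) and (10), the update changes the term of $u$ by at most

$$\sum_v(q'_v-z_v)(\beta_u-\gamma_v)\le\hat c_{v^*}-\hat c_u,$$

where $v^*$ is the child of $u$ on the path. So $\Phi$ changes by at most $c_t(o)-S_t$.

Now suppose the comparator moves from $o$ to $o'$. At their lowest common ancestor, with respective path children $v$ and $v'$, the term grows by at most $2\kappa_{v'}w_{v'}+w_v$. Each lower node $u$ on the new path, with path child $v''$, contributes at most $2\kappa_{v''}w_{v''}+w_u$. The terms that disappear are nonnegative. Summing over rounds gives

$$\sum_tS_t\le\sum_t\big(c_t(o_t)+5d_w(o_{t-1},o_t)\big)+\frac{2\ln(2m^2)}{4+\ln r}\sum_{t:\ o_t\ne o_{t-1},\ o_t\text{ extra}}w_{o_t}+c.\tag{12}$$

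**Step 3: Movement cost.** Let $M_t=\sum_vw_v(x_v-x_v')^+$. The total movement is at most $2\sum_tM_t+c$.

For a child $v$ of $u$ we have $x_v-x'_v=x'_u(q_v-q'_v)+q_v(x_u-x_u')$. By (10) and (11),

$$w_v(q_v-q_v')^+\le2\eta_vq'_v\hat c_v+2\theta_v\gamma_v.$$

Put $G_u=\sum_v\theta_v\gamma_v$. Since $\sum_v\eta_vx'_v\hat c_v\le HS_t$, and edge lengths decrease by a factor $\tau$, we obtain

$$M_t\le2HS_t+2\sum_ux_u'G_u+M_t/\tau.\tag{13}$$

To bound $G_u$, define

$$\Psi_u=\sum_v\frac{w_v}{\eta_v}\Big(q_v+\theta_v\ln\frac{1+\sigma_v}{q_v+\sigma_v}\Big).$$

This is nonnegative, and it is at most $3w_u/\tau$ when $u$ is not the root. Use (11), then $\sum_v(q_v+\sigma_v)\ge1\ge\sum_v\theta_v$, and finally (10) with $\sigma_v\le\theta_v/4$. This gives

$$\Psi'_u-\Psi_u\ge G_u-\sum_v(q_v+\sigma_v)\gamma_v\ge G_u/2-2\hat c_u.$$

Let $\Psi=\sum_ux_u\Psi_u$, which is bounded. Since $x_{\rm root}=1$ always,

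$$\sum_ux'_u(\Psi_u'-\Psi_u)=\Psi'-\Psi+\sum_u(x_u-x'_u)\Psi_u\le\Psi'-\Psi+3M_t/\tau.$$

The depth bound gives $\sum_ux'_u\hat c_u\le S_t\lg r$. Substituting into (13),

$$(1-13/\tau)M_t\le(2H+8\lg r)S_t+4(\Psi'-\Psi).$$

Thus the total cost is $O(\lg r)\sum_tS_t+c$. Together with (12), this proves Lemma 5. ∎

**Step 4: Folding the task system.** By Lemma 2, we may assume that the forecasts are exact outside a known set $U$. Split rounds so that every reliable cost is at most $1$.

Take the clusters of Section B.3 and discard the cells. Call $j$ *relevant* if $j=\lceil\log_\tau(2d(x,U))\rceil$ for some $x\notin U$. There are $O(L)$ relevant levels, all between $1$ and $j_{\max}$. For each cluster $C$ at a relevant level $j$, define the region

$$Z_C=\{x\notin U:d(x,C\cap U)\le\tau^j\},\qquad\lambda_C=4\tau^j\ge\operatorname{diam}Z_C.$$

If $Z_C$ is nonempty, attach an extra leaf to $C$. Give this leaf the cost $\lambda_C(1-b_t)$ from Lemma 1 with $h=1$. Leaves in $U$ keep their true costs. There are $m=O(rL)$ extra leaves. Regions may overlap, which is harmless because there is only one token.

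Run Lemma 5 on the tree of Lemma 4. While the algorithm is at an extra leaf, follow Lemma 1(b) in its region. A move between leaves costs at most $2d_w$ in $X$. Entering an extra leaf costs the tree algorithm at least $\lambda_C/2$. So the true cost is at most a constant times the tree cost, plus $c$.

It remains to construct a comparator. Cut an optimal trajectory $(x^*_t)$ into segments as follows. Suppose segment $i$ starts at time $t_i$. Let $u_i$ be a site of $U$ nearest to $x^*_{t_i}$, at distance $\rho_i$.

- If $\rho_i=0$, the segment is one round long, and the comparator uses leaf $u_i$.
- Otherwise the segment lasts as long as $d(x_t^*,x^*_{t_i})\le\rho_i/2$. The comparator uses the extra leaf of the ancestor of $u_i$ at level $\lceil\log_\tau2\rho_i\rceil$. Its region contains the whole segment, and it has $\lambda_C=O(\rho_i)$.

Between the start of any segment and the start of the next, the trajectory moves at least $\rho_i/2$. Hence

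$$\sum_i\rho_i\le2J^\star+\Delta,\qquad\sum_id(u_i,u_{i+1})\le J^\star+2\sum_i\rho_i.$$

Apply Lemma 1(a) to each segment with $E=1$. It shows that the comparator's service cost is $O(J^\star+\Delta)$. The edges above the extra leaves that it enters have total length $O(\sum_i\rho_i)=O(J^\star+\Delta)$.

Its movement is $O\big(\sum_id_{\mathcal T}(u_i,u_{i+1})+\sum_i\rho_i\big)+c$. The sites $u_i$ do not depend on the tree. By Lemma 3, the expected movement is therefore $O(\lg r)J^\star+c$.

Lemma 5 now gives expected cost $O(\lg^2r+\lg m)J^\star+c=O(\lg^2r+\lg L)J^\star+c$. ∎

## E Proof of Theorem 4.1

For (b), paging with $r\ge2$ pages and a cache of size $r-1$ has ratio $\Omega(\log r)$ [15].

For (c), [11] gives metrics with at most $r$ points on which $k$-server and MTS have ratio $\Omega(\log^2r)$. These are shortest-path metrics of unweighted graphs built by recursively replacing edges with cycles. They are planar and have aspect ratio at most $r$. In both cases take $U=X$ and a forecast of zero.

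We now prove (a). We may assume that $K=\lfloor\log_2\Delta\rfloor\ge2$.

**Step 1: The instance.** Take a star with a site $o$ of weight $1$ and sites $j=0,\dots,K$ of weight $2^j$. Its aspect ratio is at most $2^K$. Let $U=\{o\}$ and $k=K+1$. Exactly one site is uncovered, and we call it the hole. The hole starts at $o$.

For MTS, replace each request by a cost equal to twice the diameter at that site. Paying this cost is no better than stepping away and returning. So the same analysis applies, with the policy's position as the hole.

An epoch consists of $K^K$ days, and each day consists of several rounds. A *$j$-block* is an aligned interval of $K^j$ days. Site $j$ is requested at the end of every $j$-block. These requests are forecast exactly.

Each epoch is *active*. In an active $j$-block with $j\ge1$, the first $\min\{G,K\}$ sub-blocks are active. Here $G$ is drawn independently for each block, with $\Pr[G=g]=2^{-g}$ for $g\ge1$. Site $o$ is requested once on each active day, before the end-of-block requests.

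**Step 2: Online cost.** Fix a deterministic policy. When $o$ is requested, the hole is at some site $j$. Each visit to $j$ costs at least $2^j$ to begin, and all the active days that it serves lie in one $j$-block.

Condition on the history up to the first active day of such a visit. At each level $i\le j$, the expected number of further active sub-blocks of the current $i$-block is at most $1$. Each of them contains at most $2^{i-1}$ active days in expectation. The visit therefore serves at most $1+\sum_{i=1}^j2^{i-1}=2^j$ active days in expectation.

It follows that the expected online cost is at least the expected number of active days. Per epoch, this is

$$(2-2^{1-K})^K\ge2^K(1-K2^{-K})\ge2^{K-1}.$$

**Step 3: Offline cost.** The offline solution may cover the active days by disjoint blocks. For a chosen $j$-block, it moves the hole from $o$ to $j$ and returns it just before $j$ is requested. This costs at most $4\cdot2^j$.

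The cost of covering an active $j$-block is thus stochastically dominated by $4\cdot2^jY_j$, where

$$Y_0=1,\qquad Y_j=\min\{1,S_j\},\qquad S_j=\frac12\sum_{i=1}^GY_{j-1}^{(i)},$$

and the $Y_{j-1}^{(i)}$ are independent copies of $Y_{j-1}$.

Let $y_j=\mathbb EY_j$, so that $\mathbb ES_j=y_{j-1}$. Given $G\ge4/y_{j-1}$, the conditional mean of $S_j$ is at least $2$. By Jensen's inequality,

$$y_j=y_{j-1}-\mathbb E(S_j-1)^+\le y_{j-1}-2^{-4/y_{j-1}}.$$

The sequence is positive and decreasing, so $K2^{-4/y_K}\le1$. That is, $y_K\le4/\log_2K$. The expected offline cost per epoch is at most $16\cdot2^K/\log_2K$.

Repeat independent epochs until the additive constant is negligible. Yao's principle gives $\Gamma\ge(\log_2K)/32=\Omega(\lg\lg\Delta)$. ∎
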